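# RANDOM ROUNDING AND THE MINIMAX COST OF SPARSE LINEAR ITERATIONS STABLE IN $\ell_1$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we determine how many columns of a matrix a random procedure must inspect in order to estimate a bounded linear functional of the result of a linear iteration. The matrix is supposed to be sparse and to have bounded powers in $\ell_1$. Its dimension and the signs of its entries are arbitrary. Random rounding at properly chosen steps turns out to be nearly minimax among all sequential procedures, whereas random rounding at every step may diverge.

The question arises from the last two sections of L. Schmetterer's survey [1]. One of them treats stochastic approximation in general spaces by means of a positive majorant, and objects that theorems of this kind make no real use of probability. The other treats the randomly rounded solution of a linear equation as a stochastic approximation process (see also G. E. Forsythe [2] and V. Fabian [3]). We ask what rounding can achieve in a space of unlimited dimension when there is no convergent majorant.

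We begin with the classical iteration. Let $\ell_1$ be the space of summable real sequences on a countably infinite index set, with norm $\|\cdot\|$ and unit vectors $e_i$, and fix an index $o$. Consider

$$x=\rho Gx+(1-\rho)e_o,\qquad 0<\rho<1, \tag{1}$$

where

$$\|G^t\|\le K,\qquad t=0,1,2,\dots. \tag{2}$$

Every operator of spectral radius less than 1 has the form $\rho G$ for some $\rho$ and $K$, and successive substitution then solves (1). For $h>0$ let $[x]_h$ be obtained by moving each coordinate of $x$, independently, to one of the two neighboring multiples of $h$, with probabilities that preserve its expectation. The rounded iteration is

$$x_0=0,\qquad x_{t+1}=[\rho Gx_t+(1-\rho)e_o]_h. \tag{3}$$

A step of (3) needs at most $\|x_t\|/h$ columns of $G$, however large the matrix is. G. H. Booth, A. J. W. Thom, and A. Alavi [4] use such processes in quantum chemistry. Error bounds free of the dimension were proved by L.-H. Lim and J. Weare [5], in particular for nonnegative matrices, and by J. Weare and R. J. Webber [6], whose main theorem concerns contractions of $\ell_1$. Diagonally dominant systems were treated by A. Andoni, R. Krauthgamer, and Y. Pogrow [7]. The older random walk method of von Neumann and Ulam [8] fails when the matrix of absolute values has spectral radius greater than 1 [9]. This obstacle is known as the sign problem. Condition (2) does not remove it, since the powers of $G$ may be bounded only through cancellation.

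Here is the simplest case of our results. Let $K>1$, and let each column have at most $D$ nonzero entries. To estimate a bounded functional of $G^Te_o$ with fixed accuracy, it is necessary and sufficient in the worst case to inspect

$$\exp\{2\sqrt{T\log K\log D}\,\} \tag{4}$$

columns, apart from a factor polynomial in $T$, $K$, $D$, and $1/(K-1)$. If the rows are equally sparse and can also be inspected, the constant 2 becomes $\sqrt2$. By comparison, $O(T)$ columns suffice when $K=1$, and a nonrandom procedure needs order $D^T$. Exponential lower bounds are known for matrices that are bounded in the Euclidean norm [10], [11]. Under (2) we know of no earlier subexponential upper bound or superpolynomial lower bound for random procedures.

The following conventions hold in the rest of the paper. We fix $K>1$ and an integer $D\ge2$, and write $k=\log K$, $d=\log D$. A *problem* consists of a real matrix $G$ that satisfies (2) and has at most $D$ nonzero entries in each column, together with a sequence $u$ with $|u_i|\le1$. We distinguish two cases.

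* In case $r=1$, an *evaluation* at $i$ returns $u_i$ and the positions and values of the nonzero entries of column $i$.
* In case $r=2$, each row also has at most $D$ nonzero entries, and an evaluation returns row $i$ as well.

Given real coefficients with $\sum|p_t|<\infty$, we put

$$\vartheta=\sum_{t\ge0}p_t\langle u,G^te_o\rangle,\qquad w(t)=\sum_{s\ge t}|p_s|. \tag{5}$$

A procedure knows $K$, $D$, and the $p_t$. It chooses its evaluations sequentially, possibly at random, and returns an estimate of $\vartheta$. Let $R(n)$ be the minimax mean square error among procedures that make at most $n$ evaluations in expectation on every problem. We shall bound $R$ from both sides by means of

$$\Phi(B)=\sup_{t:\,D^t>B}\ w(t)^2\min\Big\{1,\ \frac1B\exp\Big(2\sqrt{k(td-\log B)/r}\Big)\Big\}, \tag{6}$$

where $t$ runs through the integers. The constants $C_1,C_2,\dots$ depend only on $K$ and $D$, and each is bounded by an absolute power of $\Gamma=DK^2/(K-1)$.

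## 2. Convergence theorems

### 2.1. *Rounding at every step.*

Rounding never reverses the sign of a number $\xi$, and its variance is at most $h|\xi|$. This gives

**LEMMA 1.** *If $x$ has finite support and $\varphi$ is a bounded sequence, then*

$$E[x]_h=x,\qquad E\|[x]_h\|=\|x\|,\qquad \operatorname{Var}\langle\varphi,[x]_h\rangle\le h\|x\|\sup_i\varphi_i^2 .$$

If the majorant series $\sum\rho^t\||G|^t\|$ converges, the expected norms in (3) stay bounded, because $E|x_{t+1}|\le\rho|G|E|x_t|+(1-\rho)e_o$ coordinatewise. Condition (2) cannot take the place of this assumption, however fine the mesh.

**THEOREM 1.** *For every $K>1$ there is an infinite matrix $G$ satisfying* (2), *with at most two nonzero entries in each row and column, for which the following holds. If $\rho<1$ is close enough to* 1, *then for every $h>0$ the process* (3) *satisfies $\limsup t^{-1}\log\|x_t\|>0$ with probability* 1.

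We describe a matrix by drawing an arrow $i\to i'$ of weight $G_{i'i}$. Put $\lambda=\min\{1,(K-1)/2\}$. Starting from the node $o$, attach to each node $v$ three auxiliary vertices $v_0,v_+,v_-$ and two new nodes $v',v''$. The arrows are

* $v\to v'$, of weight 1, and $v\to v_0$, of weight $\lambda$;
* $v_0\to v_\pm$, of weights $\pm1/2$;
* $v_\pm\to v''$, of weight 1.

Since $G^2e_{v_0}=0$, we have $\|G^t\|\le1+2\lambda\le K$.

All paths from $o$ to a given vertex have the same length. Hence the masses introduced at $o$ at different times never meet, and their histories are independent and identically distributed. Consider one such history, with $\rho\ge1/2$. With positive probability it begins with a positive multiple of $h$, which is then rounded down along $o,o',(o')',\dots$ until it equals $h$.

A mass $\pm h$ at a node $v$ produces a mass $\pm h$ at $v'$ with probability $\rho$. It produces one at $v''$ with probability $\rho\lambda\cdot\rho(1-\rho/2)\cdot\rho$, the middle factor being the probability that exactly one of $v_+,v_-$ is occupied. The occupied nodes thus form a branching process with at most two offspring and mean at least $\rho+\lambda\rho^3/2$. This exceeds 1 for $\rho$ near 1, so with positive probability the generations grow exponentially. Each generation takes at most three steps. Among infinitely many independent histories one behaves in this way with probability 1, which proves the theorem.

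### 2.2. *Rounding at selected steps.*

The remedy is to leave time for cancellation between roundings. We shall let these intervals shrink linearly and the mesh shrink geometrically. The idea of combining several steps before sampling occurs in the work of C. H. Mak, R. Egger, and H. Weber-Gottschick [12] and of N. Koukoulekidis and others [13]. The use of independent runs for different parts of a series is familiar from multilevel Monte Carlo methods [14].

**THEOREM 2.** *In both cases $r=1,2$, and for every $B\ge1$, there is a procedure that makes at most $C_1B(1+\log B)^4$ evaluations in expectation and has mean square error at most $3K^{10}\Phi(B)$ on every problem.*

For the proof put

$$t_0=\Big\lfloor\frac{\log B}{d}\Big\rfloor,\quad J_*=1+\Big\lfloor\frac{\log B}{2k}\Big\rfloor,\quad Q=J_*^2,\quad T_J=t_0+r\sum_{i=1}^J\Big\lceil\frac{2ki}{d}\Big\rceil. \tag{7}$$

The terms of (5) with $t\le t_0$ are computed exactly, with at most $2B$ evaluations. Those with $t>T_{J_*}$ are omitted. For each $J=1,\dots,J_*$, an independent run estimates the sum over $T_{J-1}<t\le T_J$.

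Write $w_J=w(T_{J-1}+1)$. For $t=T_{J-1}+1$ we have $td-\log B>rk(J-1)^2$. Since $K^{2(J_*-1)}\le B<K^{2J_*}$, it follows from (6) that

$$w_J^2K^{2(J-1)}/B\le\Phi(B)\quad(1\le J\le J_*),\qquad w_{J_*+1}^2\le\Phi(B). \tag{8}$$

Thus the omitted terms cause a squared bias of at most $K^2\Phi(B)$.

We first take $r=1$. Run $J$ starts at time $t_0$ from $x^{(0)}=G^{t_0}e_o$ and has stages $j=0,\dots,J-1$. Put

$$\ell_j=\Big\lceil\frac{2k(J-j)}{d}\Big\rceil,\qquad h_j=\frac{K^{2J-j+1}}{QB}. \tag{9}$$

Stage $j$ consists of one rounding followed by $\ell_j$ exact steps:

$$y^{(j)}=[x^{(j)}]_{h_j},\qquad x^{(j+1)}=G^{\ell_j}y^{(j)}. \tag{10}$$

The vectors $G^sy^{(j)}$, $1\le s\le\ell_j$, replace the corresponding iterates in (5). This gives an unbiased estimate $Z_J$ of the required sum.

By (2) and lemma 1,

$$E\|y^{(j)}\|=E\|x^{(j)}\|\le K^{j+1}. \tag{11}$$

The vector $y^{(j)}$ is a sum of $\|y^{(j)}\|/h_j$ *particles* $\pm h_je_i$, and their expected number is at most $QBK^{-2(J-j)}$. Each particle requires at most $2D^{\ell_j}\le2DK^{2(J-j)}$ evaluations. So a stage costs at most $2DQB$ in expectation, and all runs together have at most $Q$ stages.

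The rounding in stage $j$ changes the conditional expectation of $Z_J$ by $\langle\varphi,y^{(j)}-x^{(j)}\rangle$, where $\varphi$ is nonrandom and $\sup|\varphi_i|\le Kw_J$ by (2). These changes are orthogonal. By lemma 1, (11), and (8), each has variance at most

$$K^2w_J^2\,h_jK^{j+1}\le K^6\Phi(B)/Q. \tag{12}$$

Summing over the stages and adding the squared bias proves the theorem for $r=1$.

### 2.3. *Use of the rows.*

For $r=2$ we can double the length of a stage by working from both ends, a device used for Markov chains by S. Banerjee and P. Lofgren [15]. We keep (9) and the rounding in (10), and write $H=G^{\ell_j}$, $h=h_j$.

Each particle $\pm he_i$ is now treated independently. It moves to $i'$ with probability $|H_{i'i}|/K$, and from there to $i''$ with probability $|H_{i''i'}|/K$. At either move it is discarded with the remaining probability. On arrival it is replaced by

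$$\pm hK^2\,\frac{(H^2)_{i''i}}{(|H|^2)_{i''i}}\;e_{i''}. \tag{13}$$

Let $x^{(j+1)}$ be the sum of these vectors. The probability of arriving at $i''$ is $(|H|^2)_{i''i}/K^2$. Hence the result for one particle has expectation $\pm hH^2e_i$, expected norm $h\|H^2e_i\|\le hK$, and norm at most $hK^2$. In particular (11) remains true.

For the times within the stage we use $\pm hG^se_i$ if $1\le s\le\ell_j$, and $\pm hK\operatorname{sgn}(H_{i'i})G^{s-\ell_j}e_{i'}$ if $\ell_j<s\le2\ell_j$. The latter is zero if the first move fails. These estimates are unbiased.

The calculation needs columns $i$ and $i'$ and row $i''$ of $H$, so a stage costs at most $6DQB$ in expectation. After its moves, a particle contributes at most $hK^3w_J$ in absolute value to the conditional expectation of $Z_J$. The moves therefore add at most $K^6w_J^2hK^{j+1}\le K^{10}\Phi(B)/Q$ to (12). This completes the proof of theorem 2.

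## 3. Optimal property of random rounding

The procedures of section 2 follow a fixed schedule. One might hope to gain by searching for cancellations adaptively, or by using nonlinear estimates. Our main theorem shows that such devices can save at most a factor $C_2(\log n)^5$ in cost and a constant times $K^{10}$ in risk.

**THEOREM 3.** *In both cases $r=1,2$, for all absolutely summable coefficients $p_t$ and all $n\ge2$,*

$$R(n)\ge\frac1{40}\,\Phi(C_3\,n\log n). \tag{14}$$

*This remains true if only matrices with finitely many nonzero entries are admitted.*

In the problems used for the proof, a sign is transmitted down a tree along with false branches that cancel exactly. A procedure that has not located the cancellations sees the false branches as noise. It then faces a reconstruction problem of the type studied by W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman [16].

### 3.1. *A family of problems.*

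Let $t_0\ge1$ and $J\ge0$ be integers and let $0<\mu\le1/2$. They will be chosen in section 3.4. Define $\ell_j$ by (9) for $0\le j\le J$, and put

$$m_j=D^{\ell_j}\ge K^{2(J-j)}.$$

For $j<J$ let $g_j$ be the least integer that is at least $m_j/K$ and has the parity of $m_j$. Then $g_j\le m_j$ and $g_j<m_j/K+2$. We omit the subscript $j$ when the level is understood.

From $o$ grows a complete $D$-ary tree of depth $t_0$, with weights $1/D$. Its leaves are the *nodes* of level 0. A node $v$ of level $j<J$ is continued as follows.

(a) It is the root of a complete $D$-ary tree of depth $\ell_j$, directed outward. The arrows leaving $v$ have weight $m/(gD)$ and the others have weight $1/D$. The $m$ leaves are the *exits* of $v$.

(b) It has $g$ *true* children and $(m-g)/2$ *false* children, all of which are nodes of level $j+1$. If $r=2$, each child is the root of a complete $D$-ary tree of depth $\ell_j$, directed inward with weights 1, whose $m$ leaves are its *entrances*. If $r=1$, the child itself is its only entrance.

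(c) A true child $c$ has one *link*, whose weight $\sigma_c$ is a uniform random sign. A false child has two links, of weights $+1$ and $-1$. The $m$ links are arrows, attached to the exits of $v$ by a uniform random bijection. They end at entrances of their children, which for $r=2$ are distinct and chosen uniformly.

All these choices are independent. The nodes of level $J$ lie at distance

$$T=t_0+\sum_{j<J}(r\ell_j+1) \tag{15}$$

from $o$. Each of them begins a chain of arrows of weight 1, which ends at a large distance $T'$ from $o$.

The sparsity conditions are satisfied. To check (2), let $v$ be a node of level $j<J$. Before the next level is reached, $\|G^te_v\|\le m/g\le K$. At that level the contributions to each false child have cancelled, and

$$G^{r\ell_j+1}e_v=\frac1g\sum_{c\text{ true}}\sigma_ce_c. \tag{16}$$

This vector has norm 1. Backward induction on $j$ gives $\|G^te_v\|\le K$ for all $t$. From any other vertex the norm is at most 1 until the next level of nodes, if there is one, is reached. Hence (2) holds.

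We next give each node a value $a(v)=\pm1$. Choose a uniform sign $a_*$. Independently, each node of level 0 receives the value $a_*$ with probability $\mu$, and otherwise a new uniform sign. A true child $c$ of $v$ receives $\sigma_ca(v)$, and a false child receives a new uniform sign.

On the chain of a node $v$ of level $J$, including $v$, put $u=a(v)\operatorname{sgn}p_t$ at distance $t$ from $o$. Elsewhere put $u=0$. By (16),

$$\vartheta=w'\bar a,\qquad w'=\sum_{T\le t\le T'}|p_t|, \tag{17}$$

where $\bar a$ is the mean of the values at level 0. We can make $w'$ as close to $w(T)$ as we wish. Also

$$E(\bar a-\mu a_*)^2\le D^{-t_0}. \tag{18}$$

Finally we conceal the structure by random names, as in [10]. The nodes receive distinct random names from a large finite set. A vertex outside the first tree is indexed by the name of the node to whose trees or chain it belongs, and by its position there. Unused indices have zero rows and columns.

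Consider a procedure for estimating $\bar a$ with expected cost at most $n$. We may suppose that its estimate lies in $[-1,1]$. Stop it after $N$ evaluations, and answer with zeros every question about a name it has not been shown. As the set of names grows, this alters the run with probability at most $n/N+o(1)$, and the expected cost is at most $n+o(1)$. So, with an arbitrarily small change of risk, we may suppose that only names already shown are used and that the expected cost is at most $2n$.

### 3.2. *The information available to a procedure.*

Only evaluations at exits, entrances, and chains give information beyond the fixed shapes of the trees. We postpone the placing of the links until it is needed.

For each node arrange its $m$ links in a uniformly random list. If $r=2$, give each false child $c$ an independent number $\tau_c$, uniform on $1,\dots,m-1$. We use two rules.

* When a vacant exit is evaluated, attach to it the first link of the list that has not yet been placed. For $r=2$, choose its entrance uniformly among the entrances of its child that are neither occupied nor already found empty.
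* Suppose $r=2$, and an entrance of $c$ that is neither occupied nor already found empty is evaluated. One link of $c$ has been placed, since the name of $c$ is known. If $c$ has a second, unplaced link and this is the $\tau_c$-th such evaluation, let that link end here and attach it to a uniformly chosen vacant exit. Otherwise declare the entrance empty.

Given the children and all earlier answers, these rules reproduce the conditional distributions of the placement (c). They therefore do not change the experiment.

Put

$$M=\frac{8K^2(J+1)}{K-1},\qquad s_j=\Big\lfloor\frac{m_j}{4M}\Big\rfloor . \tag{19}$$

We give the procedure the following data $\Pi$ in advance. The nodes of level 0 are called *visible*. For each visible node of level $j<J$ we disclose the first $s_j$ links of its list, with their signs and the names of their children, and these children are called visible too. If such a child is false and $\tau_c\le s_j$, we also disclose $\tau_c$. The data $\Pi$ are independent of $a_*$.

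Charge to a node $v$ all evaluations at its exits and, for $r=2$, at the entrances of its children. To a node of level $J$ charge the evaluations on its chain. No evaluation is charged twice. When a node $v$ of level $j$ is charged for the $(s_j+1)$-th time, we *open* it. This means that we disclose $a(v)$ and all lists, children, numbers $\tau_c$, and values below $v$. Nodes below an open node need no further opening.

Each evaluation places at most one link. So before $v$ is opened, the first rule uses only the first $s_j$ links of its list, and the second rule uses only the disclosed numbers $\tau_c$. A link placed by the second rule has the sign opposite to that of its known partner. Consequently all answers can be generated from $\Pi$, the information given at openings, and independent randomization.

Call a visible child *doubtful* if exactly one of its links occurs in $\Pi$ and no $\tau_c$ is disclosed for it. The other visible children are known to be false. Let $S_v$ be the set of true children among the doubtful children of $v$. Given $\Pi$, the sets $S_v$ are independent.

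**LEMMA 2.** *Given $\Pi$ and $S_v\setminus\{c\}$, a doubtful child $c$ of $v$ is true with probability at most*

$$\theta=\frac1K\Big(1+\frac{4K}M\Big).$$

*Moreover $(K\theta)^J\le e^{1/2}$ and $1-\theta\ge(K-1)/(2K)$.*

Indeed, condition on the full description of the links at the other $s-1$ disclosed places. The link at the remaining place is uniform among the unused links. At most $g$ of these are true, and at least $m-2s$ lead to children not yet represented. A false child escapes disclosure through $\tau_c$ with probability at least $1-2s/m$. The sign of the link, the name of the child, and the disclosed data below it have the same distribution in the true and false cases. The probability in question is therefore at most

$$\frac{g}{(m-2s)(1-2s/m)}\le\frac g{m-4s}\le\frac{1/K+1/M}{1-1/M}\le\theta .$$

Here we used that $s\ge1$ implies $m\ge4M$. The last two assertions follow from $4K/M=(K-1)/[2K(J+1)]$.

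### 3.3. *The posterior distribution.*

The next lemma is the usual contraction of likelihood ratios on a tree, in a form that allows dependence between the branches.

**LEMMA 3.** *Let $S$ be a random subset of a finite set. Suppose that each element belongs to $S$ with conditional probability at most $q<1$, given the rest of $S$. For $L_c\in[-\infty,\infty]$ and signs $\sigma_c$, put $y_c=\sigma_c\tanh L_c$ and*

$$L=\frac12\log\frac{E\prod_{c\in S}(1+y_c)}{E\prod_{c\in S}(1-y_c)}. \tag{20}$$

*A change in one $L_c$ changes $L$ by at most $q$ times as much, and never by more than $2q/(1-q)$.*

Both expectations are positive, because the hypothesis implies $P\{S=\emptyset\}>0$. As functions of one variable $y=y_c$ they are proportional to $1+\pi_+y$ and $1-\pi_-y$. Here $\pi_\pm$ are weighted averages of the conditional probabilities that $c\in S$, so they lie in $[0,q]$. Hence

$$0\le\frac{\partial L}{\partial y}=\frac12\Big(\frac{\pi_+}{1+\pi_+y}+\frac{\pi_-}{1-\pi_-y}\Big)\le\frac q{1-q^2y^2}.$$

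The first assertion follows since $|dy/dL_c|=1-y^2$, and the second since $|y|\le1$.

We now condition on $\Pi$ and on all auxiliary randomization. The next node to be opened is then determined by the earlier openings, so its adaptive choice contributes no factor to the likelihood. Given $a(v)$, what lies below $v$ is independent of the rest of the tree. The posterior distribution of $a_*$ is therefore the one obtained by conditioning on the values of the open nodes.

For a visible node $v$, let $L_v$ be half the logarithm of the likelihood ratio of $a(v)=1$ against $a(v)=-1$, based on the values disclosed at or below $v$. It is $\pm\infty$ if $v$ is open. Otherwise, when $a(v)=\pm1$, a doubtful child $c$ contributes a likelihood proportional to $1\pm\sigma_c\tanh L_c$ if it is true, and to 1 if it is false, where $\sigma_c$ is its disclosed sign. Thus $L_v$ is given by (20) with $S=S_v$, and lemma 3 applies with $q=\theta$. In the same way the quantity $L_*$ belonging to $a_*$ is given by (20) in terms of the nodes of level 0, with $q=\mu$. The posterior mean of $a_*$ is $X=\tanh L_*$.

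Suppose that a node of level $j$ is opened. Apply the second bound of lemma 3 to its parent, and the first bound at each further step up to $a_*$. The change in $X$ is at most $4\mu$ if $j=0$, and at most $2\mu\theta^j/(1-\theta)$ if $j\ge1$. By lemma 2, in either case

$$|\Delta X|\le\frac{7K}{K-1}\,\mu K^{-j}. \tag{21}$$

On the other hand, the number of evaluations charged to this node is at least

$$s_j+1>\frac{K^{2(J-j)}}{4M}. \tag{22}$$

The successive values of $X$ form a martingale that starts at 0 and has a bounded number of steps. Its increments are orthogonal. From (21), (22), and the bound $2n$ on the expected cost, its final value satisfies

$$EX^2=E\sum(\Delta X)^2\le C_4(J+1)\,\mu^2K^{-2J}\,n. \tag{23}$$

### 3.4. *Choice of the parameters.*

Put $B=C_5n\log n\ge1$, with $C_5$ to be chosen, and $n'=16K^4D^2B$. Let $t$ be any integer with $D^t>n'$ and $w(t)>0$, and write $Y=td-\log n'$. Let $J$ be the largest nonnegative integer for which

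$$K^{2J}\le K^2B,\qquad rkJ(J+1)+2rdJ\le Y, \tag{24}$$

and choose

$$t_0=\Big\lceil\frac{\log 16B}{d}\Big\rceil,\qquad \mu^2=\frac14\min\Big\{1,\frac{K^{2J}}B\Big\}.$$

Since $D^{t_0}\le n'$, (15) and (24) give $T\le t$, and so $w(T)\ge w(t)$.

By the maximality of $J$, either $K^{2J}>B$ or $Y/r\le k(J+2+d/k)^2$. In the latter case $\exp(2\sqrt{kY/r})\le K^{2J+4}D^2$. In both cases

$$4\mu^2\ge\min\Big\{1,\ \frac1{n'}\exp\big(2\sqrt{kY/r}\big)\Big\}. \tag{25}$$

We have $\mu^2K^{-2J}\le1/(4B)$ and $J\le1+(\log B)/(2k)$. So $C_5$ can be chosen to make the right side of (23) at most $1/4$ for all $n\ge2$. Every estimate $Z$ then satisfies

$$E(Z-\mu a_*)^2\ge\mu^2(1-EX^2)\ge\tfrac34\mu^2.$$

The right side of (18) is at most $1/(16B)\le\mu^2/4$. The triangle inequality gives

$$E(Z-\bar a)^2\ge\Big(\frac{\sqrt3-1}2\Big)^2\mu^2>\frac{4\mu^2}{30}.$$

Together with (17), and allowing for the arbitrarily small losses in section 3.1, this yields $R(n)\ge4\mu^2w(t)^2/40$. We insert (25) and take the supremum over $t$. This proves theorem 3.

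## 4. Some applications

We first take $\vartheta=\langle u,G^Te_o\rangle$ with $T\ge1$. Let $n_T$ be the infimum of the numbers $n\ge2$ with $R(n)\le1/100$.

**COROLLARY 1.** *With an absolute implied constant,*

$$\log n_T=2\sqrt{T\log K\log D/r}+O(\log\Gamma T). \tag{26}$$

Denote the main term by $U$. For the upper bound take $B=300K^{10}e^U$ in theorem 2. Conversely, suppose $R(n)\le1/100$ and put $\beta=\log(C_3n\log n)$. Theorem 3 gives $\Phi(e^\beta)<1$, so either $\beta\ge Td$ or $\beta^2>4k(Td-\beta)/r$. Each alternative implies $\beta\ge U-2k$, and (26) follows.

Randomness is essential here. Take the complete $D$-ary tree with weights $1/D$, and answer $u_i=0$ to a nonrandom procedure. If it makes fewer than $D^T/2$ evaluations, its answers are compatible both with $\vartheta\ge1/2$ and with $\vartheta\le-1/2$.

The upper bound also applies to a product $G_T\cdots G_1$ of matrices with the same sparsity, provided all products of consecutive factors have norm at most $K$. One includes the time in the index. Such signed products occur in the quasiprobability simulation of quantum circuits [13].

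We return to equation (1), for which $p_t=(1-\rho)\rho^t$. By transposition, $\vartheta$ is also coordinate $o$ of the bounded solution of $z=\rho G^*z+(1-\rho)u$. The next result therefore gives the cost of finding one unknown of a sparse system whose iteration is stable in the maximum norm.

**COROLLARY 2.** *Let $\rho=e^{-1/\kappa}$ with $\kappa\ge1$. Put $\Lambda=\kappa\log K\log D/r$ and $\gamma=2/(\kappa\log D)$, and for $n\ge1$ let*

$$F(n)=\begin{cases}n^{-\gamma}\exp\{-(\log n)^2/(2\Lambda)\},&\log n\le\Lambda,\\[2pt] e^{\Lambda/2}\,n^{-1-\gamma},&\log n\ge\Lambda.\end{cases} \tag{27}$$

*For equation* (1) *we have, for $n\ge2$ and $B\ge1$,*

$$R(n)\ge\frac1{300}F(C_3n\log n),\qquad R\big(C_1B(1+\log B)^4\big)\le3K^{10}F(B).$$

*If $K$ and $D$ are fixed, $\epsilon\to0$, and $\log(1/\epsilon)=o(\kappa)$, the minimax number of evaluations for mean square error $\epsilon^2$ is*

$$\exp\Big\{(2+o(1))\sqrt{\Lambda\log(1/\epsilon)}\Big\}. \tag{28}$$

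Here $w(t)=\rho^t$. With $z=2\sqrt{k(td-\log n)/r}$, the expression under the supremum in $\Phi(n)$ becomes

$$n^{-\gamma}e^{-z^2/(2\Lambda)}\min\{1,e^z/n\}.$$

Its maximum over $z\ge0$ is attained at $z=\min\{\Lambda,\log n\}$ and equals $F(n)$. Passing to the next larger integer $t$ loses at most a factor $\rho^2\ge e^{-2}$. Hence $e^{-2}F\le\Phi\le F$, and theorems 2 and 3 apply. Under the last assumptions, the solution of $F(n)=c\epsilon^2$ for a constant $c>0$ has $\log n=o(\Lambda)$ and $\gamma\log n\to0$. This gives (28).

Thus the Monte Carlo rate is eventually reached, and slightly exceeded, whatever the signs. An improvement on that rate was found for contractions in [6]. By (27), the price of the signs for large $n$ is the factor $e^{\Lambda/2}$, up to constants and powers of $\log n$. By (28), for no fixed $K>1$ is the cost polynomial in $\kappa$ and $1/\epsilon$.

The matrices in [4] are symmetric, while those of section 3 are not. Symmetry does not remove the lower bound if more entries are allowed.

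**COROLLARY 3.** *Suppose a procedure estimates $\langle u,W^Te_o\rangle$ with mean square error at most $1/900$, for all $|u_i|\le1$ and all symmetric $W$ that satisfy* (2) *and have at most $2D^2K^2T$ nonzero entries in each column. If its expected cost is at most $n$, where $n\ge2$, then $n$ is at least the number $n_T$ of corollary* 1 *for $r=2$.*

Let $(G,u)$ be a problem for $r=2$, and put $b=\lceil DK^2T\rceil$. Let $V$ be the matrix of the complete $b$-ary tree of depth $T$, directed outward with weights $1/b$. Define

$$W=(1+1/T)^{-1}\,(G\otimes V+G^*\otimes V^*).$$

This matrix is symmetric and has at most $D(b+1)\le2D^2K^2T$ nonzero entries in each column. The powers of $G\otimes V$ have norm at most $K$, and $\|G^*\otimes V^*\|\le DK/b\le1/(KT)$. Expanding the $t$-th power of their sum bounds its norm by $K(1+1/T)^t$. So $W$ satisfies (2).

Start at the pair formed by $o$ and the root. Take the functional that equals $u_i$ at the pairs $(i,\text{leaf})$ and vanishes elsewhere. Only $T$ forward steps reach a leaf in time $T$, so the quantity to be estimated is $(1+1/T)^{-T}\langle u,G^Te_o\rangle$. One evaluation for $W$ needs one evaluation for $G$. Since $(1+1/T)^T<3$, the corollary follows.

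Theorems 2 and 3 leave open the exact power of $\log n$. We also do not know the cost for symmetric matrices whose columns have a number of entries bounded independently of $T$.
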